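# Optimal Cheeger Guarantees for Small Clusters in Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

If a graph has a cluster of conductance $\phi$ holding a $\delta$ fraction of the volume, one can efficiently find a set of comparable volume and conductance $O(\sqrt{\phi\log(1/\delta)})$. Known algorithms for hypergraphs either lose a further factor $1/\delta$ or deteriorate with the size of the hyperedges. We give a polynomial-time algorithm that reaches conductance
$$O\big(\sqrt{\phi\log(1/\delta)}+\phi/\delta\big)$$
in every hypergraph, starting from any vertex of the cluster. Under the Small-Set Expansion Hypothesis both terms are needed. More precisely, under this hypothesis we determine the best achievable conductance up to an absolute constant, for every $\phi$, every $\delta\le1/16$ and every hyperedge size, as well as for hypergraphs with unrestricted sizes.

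## 1 Introduction

In local clustering we are given a vertex of a small set with few outgoing edges. We must return a set of about the same volume that contains the vertex and also has few outgoing edges. For graphs, the standard algorithms find a conductance close to the square root of the optimum.

Huber [8] studies whether this extends to irregular hypergraphs. He proves a mixing theorem for a discrete diffusion and leaves the corresponding leaking theorem open. The thesis ends with a prediction for $r$-uniform hypergraphs: leaking should be $r$ times worse than in graphs and mixing $r$ times better, so that the final guarantee is the one for graphs.

We ask whether any efficient algorithm can achieve this cancellation while keeping the volume of its output under control. The answer has two terms. In the square-root term the cancellation does take place, for arbitrary degrees and hyperedge sizes. There is also a term linear in $\phi$, which never matters for graphs but can dominate for hypergraphs. We compute both terms up to absolute constants.

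One consequence is an exponential separation. In a graph, a cluster of relative volume $\delta$ leads to a set of conductance $o(1)$ as soon as $\phi=o(1/\log(1/\delta))$. In hypergraphs, under the same hypothesis, this happens exactly when $\phi=o(\delta\log(1/\delta))$.

Section 2 gives definitions and earlier results. Section 3 contains the algorithm and Section 4 the matching hardness result. Section 5 compares the outcome with the graph case and applies it to vertex expansion.

## 2 Background

### 2.1 Hypergraphs

Let $H=(V,E,w)$ have positive weights and hyperedges of size at least 2. It is *$r$-uniform* if all hyperedges have size $r$. Put $d(v)=\sum_{e\ni v}w(e)$ and $\mathrm{vol}(S)=\sum_{v\in S}d(v)$, and let $\mu(S)=\mathrm{vol}(S)/\mathrm{vol}(V)$. The weight of the hyperedges meeting both $S$ and $V\setminus S$ is $\mathrm{cut}(S)$. For $\mu(S)\le1/2$, the conductance is $\phi(S)=\mathrm{cut}(S)/\mathrm{vol}(S)$.

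Throughout, $\phi>0$ and $0<\delta\le1/16$. A *$(\phi,\delta)$-cluster* is a set $S$ with $\delta/2\le\mu(S)\le\delta$ and $\phi(S)\le\phi$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 Clustering algorithms for graphs

Raghavendra, Steurer and Tetali [14] find a set of relative volume $O(\delta)$ and conductance $O(\sqrt{\phi\log(1/\delta)})$. Raghavendra, Steurer and Tulsiani [15] show that this is optimal under the Small-Set Expansion Hypothesis of [13]. They also show that the hypothesis is equivalent to the following form. We identify a regular weighted graph with its symmetric transition matrix $G$, and take inner products and norms under the uniform measure $\pi$.

**Hypothesis (SSEH).** For all $\eta>0$ and $M\ge1$ there is $0<\delta_0\le1/M$ such that it is NP-hard to distinguish the following cases.

- *Yes:* some $S_0$ with $\pi(S_0)=\delta_0$ has $\langle 1_{S_0},G1_{S_0}\rangle\ge(1-\eta)\delta_0$.
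- *No:* every $S$ with $\delta_0/M\le\pi(S)\le M\delta_0$ has $\langle 1_S,G1_S\rangle\le\eta\,\pi(S)$.

### 2.3 Clustering algorithms for hypergraphs

The two closest results measure sets by cardinality, so we quote them for regular $r$-uniform hypergraphs. Louis and Makarychev [9] obtain conductance
$$\tilde O(1/\delta)\cdot\big(\sqrt{\phi\log r/r}+\phi\big)$$
in polynomial time, and show that their relaxation has integrality gap $\Omega(1/\delta)$. Ghoshal and Louis [7] obtain
$$O\big(\sqrt{\phi\log r\log(1/\delta)/r}\big)+\tilde O(r)\log^2(1/\delta)\,\phi$$
with the sum-of-squares hierarchy, in time $n^{\mathrm{poly}(1/\delta)}$.

Without a volume constraint, Chan et al. [3] prove that the order $\sqrt{\phi\log r/r}$ cannot be beaten under SSEH, building on [10]. Ghoshal and Lee [6] turn integrality gaps into SSEH-hardness for general problems with a cardinality constraint, with losses that depend on the arity and on $\delta$.

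### 2.4 The threshold function

For real $s\ge2$ and $0<a\le1/8$, define
$$\ell=\ln s,\quad L=\ln\tfrac1a,\quad N=\min\{s,\tfrac1a\},\quad \nu=\ln N,\quad D=1+|\ell-L|,$$
$$\epsilon^*(s,a)=\frac\nu D,\qquad \Lambda(s,a)=\frac{N}{\epsilon^*}=\frac{ND}{\nu}.$$
The optimal conductance will be
$$\Psi(\phi,\delta,r)=\min\Big\{1,\ \frac1{r\delta},\ \sqrt{\frac{\phi\,\ln r\,\ln(1/\delta)}{r}}+\Lambda(r,\delta)\,\phi\Big\}\tag{1}$$
for $r$-uniform hypergraphs, and $\Psi^*(\phi,\delta)=\max_{r\ge2}\Psi(\phi,\delta,r)$ for arbitrary ones. The coefficient of the linear term behaves as follows.

| Size | $r\le\delta^{-1/2}$ | $r=1/\delta$ | $r\ge\delta^{-2}$ |
|---|---|---|---|
| Order of $\Lambda(r,\delta)$ | $\dfrac{r\ln(1/\delta)}{\ln r}$ | $\dfrac1{\delta\ln(1/\delta)}$ | $\dfrac{\ln r}{\delta\ln(1/\delta)}$ |

**Fact 2.1.**

1. Changing $a$ by a bounded factor changes $L,N,\nu,D,\epsilon^*,\Lambda$ by bounded factors.
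2. We have $\nu^2\le\ell L\le\nu(\nu+D)$ and $\ell L\sqrt N\lesssim\Lambda$. In particular $1+\nu\lesssim\Lambda$.
3. If $s\le s'$, then $\Lambda(s,a)\lesssim\Lambda(s',a)$.

*Proof.* Part 1 holds because $L,\nu,D\ge\ln2$. For part 2, note that $\ell L=\nu\max\{\ell,L\}\le\nu(\nu+D)\le3\nu^2D$ and $\nu^3\lesssim\sqrt N$. For part 3, $\Lambda$ increases in $s$ for $s\ge1/a$. If $s'=e^us\le1/a$, the ratio $\Lambda(s,a)/\Lambda(s',a)$ is at most $e^{-u}(1+u)(1+2u)$. ∎

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Fact 2.2.** If $\bar\Phi(t)=a\le1/8$, then $t\ge1$, $L/3\le t^2\le2L$ and $ta\le\Phi'(t)\le2ta$. For all $t,u\ge0$ and $\sigma\in[0,1]$,
$$\bar\Phi(t+u)\le e^{-tu}\,\bar\Phi(t),\qquad \bar\Phi(\sigma t)\le\bar\Phi(t)^{\sigma^2}.\tag{2}$$

*Proof.* The first claims are the usual Mills ratio estimates. For (2), write $\bar\Phi(t)=e^{-t^2/2}m(t)$ with $m(t)=\int_0^\infty e^{-tz}\Phi'(z)\,dz\le1$. The function $m$ decreases, and Hölder's inequality gives $m(\sigma t)\le m(t)^\sigma\le m(t)^{\sigma^2}$. ∎

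## 3 Finding small clusters in irregular hypergraphs

**Theorem 1.** There is a randomized algorithm that receives $H,\phi,\delta$ and a vertex $v_0$ of a $(\phi,\delta)$-cluster, and returns a set $U\ni v_0$ with $\delta/4\le\mu(U)\le2\delta$ such that:

1. $\phi(U)\lesssim\Psi(\phi,\delta,r)$ if $H$ is $r$-uniform;
2. $\phi(U)\lesssim\Psi^*(\phi,\delta)\lesssim\sqrt{\phi\ln(1/\delta)}+\phi/\delta$ for every $H$.

Its expected running time is polynomial in the size of $H$ and in $1/\delta$.

We use a semidefinite relaxation with the spreading constraints of [1, 9, 14], and round it with a length threshold and a Gaussian threshold, in the style of orthogonal separators [4]. The main work is a sharp bound on the probability of cutting a hyperedge. For this we give each hyperedge a vector of its own.

### 3.1 Preliminaries

It is convenient to let $\mu$ be any probability measure on $V$. Say that $H$ has *load* $K$ if each amount $w(e)\ln|e|$ can be distributed among the vertices of $e$ so that every $v$ receives at most $K\mu(v)$ in total. A similar parameter appears in [9].

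**Proposition 3.1.** Let $H$ have load $K$ and hyperedges of size at most $r$. Suppose that some $S\ni v_0$ has $\delta/2\le\mu(S)\le\delta$ and $\mathrm{cut}(S)\le\phi\,\mu(S)$. Put
$$B=\sqrt{K\phi\ln(1/\delta)}+\Lambda(r,\delta)\,\phi.$$
Within the time bound of Theorem 1, one can find $U\ni v_0$ with $\delta/4\le\mu(U)\le2\delta$ and $\mathrm{cut}(U)\lesssim B\,\mu(U)$.

The relaxation has vectors $\mathbf x_v$ for $v\in V$ and $\mathbf x_e$ for $e\in E$. Write
$$y_v=\|\mathbf x_v\|^2,\qquad y_e=\|\mathbf x_e\|^2,\qquad z_e=\min_{v\in e}y_v,\qquad c_e=y_e-z_e.$$
We minimize $\sum_ew(e)c_e$ subject to
$$\begin{aligned}
&\langle\mathbf x_e,\mathbf x_v\rangle=y_v&&(v\in e),\\
&\langle\mathbf x_u,\mathbf x_v\rangle\ge0,\quad y_v\le1&&(u,v\in V),\\
&\textstyle\sum_v\mu(v)\langle\mathbf x_u,\mathbf x_v\rangle\le\delta y_u&&(u\in V),\\
&\textstyle\delta/2\le\sum_v\mu(v)y_v\le\delta,\quad y_{v_0}=1.
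\end{aligned}\tag{3}$$
As usual, we ignore the arbitrarily small error made in solving this program. Giving one unit vector to the vertices of $S$ and the hyperedges meeting $S$, and zero to everything else, shows that the optimum is at most $\phi\delta$. By Cauchy–Schwarz, $y_v\le y_e$ for $v\in e$.

Put $\alpha=\delta/4$ and let $\bar\Phi(t)=\alpha$. Draw a standard Gaussian vector $\mathbf g$ and an independent uniform $\tau\in(0,1]$, and set
$$T=\{v:\ y_v\ge\tau,\ \langle\mathbf g,\mathbf x_v\rangle>t\|\mathbf x_v\|\}.$$
Thus $\Pr(v\in T)=\alpha y_v$. Let $T'=T$ if $\mu(T)\le7\delta/4$, and $T'=\emptyset$ otherwise.

### 3.2 From the rounding to a cluster

We first state the two properties of the rounding and deduce the theorem. They are proved in Section 3.3.

**Lemma 3.2.** Every vertex $u$ satisfies $\Pr(u\in T')\ge\frac27\alpha y_u$.

**Lemma 3.3.** Every hyperedge $e$ satisfies
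$$\Pr(T\text{ cuts }e)\lesssim\alpha\Big(\sqrt{c_ez_e\ln|e|\,\ln(1/\alpha)}+\Lambda(|e|,\alpha)\,c_e\Big).$$

*Proof of Proposition 3.1.* The load condition gives $\sum_ew(e)z_e\ln|e|\le K\sum_v\mu(v)y_v\le K\delta$. By Lemma 3.3, Cauchy–Schwarz and Fact 2.1, there is an absolute constant $C$ with
$$\mathbb E\,\mathrm{cut}(T')\le CB\,\alpha\delta/28.$$

Start with the set $U=\{v:y_v\ge\theta\}$, $\theta\in[1/2,1]$, that has the smallest cut. It contains $v_0$ and has measure at most $2\delta$. Averaging over $\theta$ shows that its cut is at most $2\phi\delta$.

Suppose that $\mu(U)<\delta/4$. Lemma 3.2 and (3) give
$$\mathbb E\,\mu(T'\setminus U)\ge\tfrac27\alpha\,(\delta/2-\delta/4)=\alpha\delta/14.$$
The variable $\mu(T'\setminus U)-\mathrm{cut}(T')/(CB)$ therefore has mean at least $\alpha\delta/28$. It never exceeds $2\delta$, so it is positive with probability at least $\alpha/56$. Sample until it is positive, replace $U$ by $U\cup T'$, and repeat while $\mu(U)<\delta/4$.

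Each round adds a vertex. At the end $\delta/4\le\mu(U)\le2\delta$, and subadditivity of the cut gives $\mathrm{cut}(U)\le2\phi\delta+CB\mu(U)\lesssim B\mu(U)$. ∎

*Proof of Theorem 1.* Scale the weights so that $\mathrm{vol}(V)=1$. An $r$-uniform hypergraph has load $(\ln r)/r$ and total weight $1/r$. Proposition 3.1 gives the third bound in (1). The bounds $\phi(U)\le1$ and $\phi(U)\le4/(r\delta)$ are automatic. This proves part 1.

Every hypergraph has load 1. If $\Psi^*>1/4$, any output of the proposition will do. Otherwise $\Psi(\phi,\delta,2)\le\Psi^*<1$ gives $\sqrt{\phi\ln(1/\delta)}\lesssim\Psi^*$. Put $r_0=\lfloor1/(2\delta\Psi^*)\rfloor$. For $r=r_0$ the first two entries of (1) exceed $\Psi^*$, so $\Lambda(r_0,\delta)\phi\le\Psi^*$.

Now delete the hyperedges larger than $r_0$, keep $\mu$, and apply the proposition. The deleted hyperedges have total weight at most $2\delta\Psi^*$, so they add at most $8\Psi^*$ to $\phi(U)$. Hence $\phi(U)\lesssim\Psi^*$.

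It remains to bound $\Psi^*$. For $r\le\delta^{-3}$, Fact 2.1 gives $\Lambda(r,\delta)\lesssim\Lambda(\delta^{-3},\delta)\le3/\delta$. For $r>\delta^{-3}$ we have $\Lambda(r,\delta)\le(\ln r)/\delta$ and $\ln r\le3r^{1/3}\le3\delta^2r$, so
$$\min\Big\{\frac1{r\delta},\,\Lambda(r,\delta)\phi\Big\}\le\frac1\delta\sqrt{\frac{\phi\ln r}r}\le\sqrt{3\phi}.\qquad∎$$

### 3.3 Analysis of the rounding

*Proof of Lemma 3.2.* Two standard Gaussians with correlation $\rho\in[0,1]$ both exceed $t$ with a probability that is convex in $\rho$, because its Hermite expansion is a power series with nonnegative coefficients. It equals $\alpha^2$ at 0 and $\alpha$ at 1, so it is at most $\alpha^2+\alpha\rho$. Since $\min\{y_u,y_v\}\le\|\mathbf x_u\|\|\mathbf x_v\|$, we get
$$\Pr(u,v\in T)\le\alpha^2y_u+\alpha\langle\mathbf x_u,\mathbf x_v\rangle.$$
For $y_u>0$, (3) now gives $\mathbb E[\mu(T)\mid u\in T]\le\alpha+\delta=5\delta/4$. Markov's inequality finishes the proof. ∎

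Lemma 3.3 rests on two Gaussian estimates. The first treats nearly parallel vectors and is related to the rounding lemma of [7]. The second shows that even a weak correlation with a common vector helps.

**Lemma 3.4.** Let $g_0,\dots,g_s$ be jointly Gaussian standard variables with $\mathbb E g_0g_i\ge\rho>0$ for all $i$. Use the notation of Section 2.4 for $(s,\alpha)$, and put $\sigma^2=1-\rho^2$ and $\xi=\sigma\sqrt{\ell L}$.

1. If $\xi\le\nu/40$, the probability that $g_0,\dots,g_s$ are not all on the same side of $t$ is $\lesssim\alpha(\xi+\Lambda\sigma^2)$.
2. In all cases, $\Pr(\max_{i\ge1}g_i>t)\lesssim\alpha N\min\{1,(\epsilon^*\rho^2)^{-2}\}$.

*Proof.* For part 1, note that $\sigma\le1/40$. Write $g_i=\rho_ig_0+\sigma_iZ_i$ with $0\le\sigma_i\le\sigma$, where the $Z_i$ are standard Gaussians, jointly independent of $g_0$. Put $Z=\max_i|Z_i|$. Then $g_i>t$ exactly when $g_0>(t-\sigma_iZ_i)/\rho_i$. The event in question therefore forces
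$$t-2\sigma Z\le g_0\le t+\sigma^2t+2\sigma Z.$$
Let $\lambda=2\sigma t$. On this interval the density of $g_0$ is at most $\Phi'(t)e^{\lambda Z}\le2t\alpha e^{\lambda Z}$. So the probability is $\lesssim\alpha\,\mathbb E[(\lambda Z+\lambda^2)e^{\lambda Z}]$.

We have $\mathbb EZ\le\sqrt{2\ln(2s)}\le2\sqrt\ell$. Gaussian concentration gives $\mathbb EZ^2\le6\ell$ and $\mathbb Ee^{2\lambda Z}\le e^{4\lambda\sqrt\ell+2\lambda^2}$. By Cauchy–Schwarz, the probability is
$$\lesssim\alpha(\lambda\sqrt\ell+\lambda^2)\,e^{2\lambda\sqrt\ell+\lambda^2}\lesssim\alpha\,\xi e^{7\xi},$$
because $\lambda\sqrt\ell\le3\xi$ and $\lambda^2\le8\xi^2/\ell\le\xi$. Finally $e^{7\xi}\le1+7\xi e^{7\xi}\le1+7\xi\sqrt N$, and $\xi^2\sqrt N\lesssim\Lambda\sigma^2$ by Fact 2.1.

For part 2, the union bound gives $\min\{1,s\alpha\}=\alpha N$. Moreover, both $\Pr(g_0>\rho t/2)$ and $\Pr(g_0\le\rho t/2\mid g_i>t)$ are at most $e^{-\rho^2t^2/8}$. So the probability is also at most
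$$(1+s\alpha)\,e^{-\rho^2L/24}\le\alpha N e^{D-\rho^2L/24}.$$
Put $u=\rho^2L/D\ge\epsilon^*\rho^2$. If $u\ge48$, the last bound is at most $\alpha Ne^{-u/48}\lesssim\alpha N/u^2$. If $u<48$, the union bound suffices. ∎

*Proof of Lemma 3.3.* We may assume $y_e>0$. Let $g_0$ and $g_v$ be the projections of $\mathbf g$ on the directions of $\mathbf x_e$ and $\mathbf x_v$. For $v\in e$ with $y_v>0$, their correlation is $\sqrt{y_v/y_e}$. Put $s=|e|$, $\sigma^2=c_e/y_e$ and $\xi=\sigma\sqrt{\ell L}$.

*Case $\xi\le\nu/40$.* When $\tau\le z_e$, all vertices of $e$ pass the length threshold. By Lemma 3.4(1), this range contributes
$$\lesssim\alpha z_e(\xi+\Lambda\sigma^2)\le\alpha\big(\sqrt{c_ez_e\ell L}+\Lambda c_e\big).$$
The range $z_e<\tau\le y_e$ has probability at most $c_e$. There $T$ meets $e$ with probability $\lesssim\alpha+\alpha(\xi+\Lambda\sigma^2)\lesssim\alpha\Lambda$. For $\tau>y_e$, the set $T$ misses $e$.

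*Case $\xi>\nu/40$.* By Fact 2.1, $y_e\lesssim c_e\,\ell L/\nu^2\le c_e(1+1/\epsilon^*)$. Given $\tau$, the vertices that pass the length threshold have squared correlation at least $\tau/y_e$ with $g_0$. Apply Lemma 3.4(2) to them, with repetitions if there are fewer than $s$:
$$\Pr(T\cap e\ne\emptyset)\lesssim\alpha N\int_0^{y_e}\min\Big\{1,\Big(\frac{y_e}{\epsilon^*\tau}\Big)^2\Big\}d\tau\le2\alpha Ny_e\min\{1,1/\epsilon^*\}.$$
Since $(1+b)\min\{1,b\}\le2b$, this is $\lesssim\alpha Nc_e/\epsilon^*=\alpha\Lambda c_e$. ∎

## 4 Can the guarantee be improved?

**Theorem 2.** Assume SSEH. There is an absolute constant $c>0$ such that, for all fixed $\phi$, $\delta$ and $r\ge2$, it is NP-hard to distinguish the following cases for a weighted $r$-uniform hypergraph.

- *Yes:* there is a $(\phi,\delta)$-cluster.
- *No:* every $T$ with $\delta/4\le\mu(T)\le2\delta$ has $\phi(T)\ge c\,\Psi(\phi,\delta,r)$.

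A seed does not help, since all seeds can be tried. Hence the bounds $\Psi$ and $\Psi^*$ in Theorem 1 are both optimal. When $c\Psi\le\phi$ the statement is empty, but then the algorithm already reaches $O(\phi)$.

The reduction uses symmetrized tuples of vertices, as in [15]. The vertices of a hyperedge share the positions of their noise, as in [2, 11], and we compare the result with a Gaussian star, as in [10]. Our noise chooses among a few candidates common to the whole hyperedge. This keeps the probability of cutting a hyperedge proportional to $\delta$ and independent of $r$ in the Yes case.

### 4.1 The Gaussian star

For $\epsilon>0$, put $\rho^2=1/(1+\epsilon)$ and $\sigma^2=1-\rho^2$. Let $g_0,Z_1,\dots,Z_r$ be independent standard Gaussians, and let $g_i=\rho g_0+\sigma Z_i$. For $\bar\Phi(t)=a$, let $\Gamma(a,\epsilon)$ be the probability that some but not all of $g_1,\dots,g_r$ exceed $t$. Thus
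$$\Gamma(a,\epsilon)=\mathbb E\chi(P),\qquad P=\bar\Phi\Big(\frac{t-\rho g_0}\sigma\Big),\qquad\chi(p)=1-p^r-(1-p)^r.$$

**Lemma 4.1.** Let $a\le1/8$, and use the notation of Section 2.4 for $(r,a)$.

1. If $\epsilon\ell L\le1$, then $\Gamma(a,\epsilon)\gtrsim a\sqrt{\epsilon\ell L}$.
2. If $\epsilon\ge\epsilon^*$, then $\Gamma(a,\epsilon)\gtrsim aN$.

**Proposition 4.2.** Fix $r$, $\delta$, a rational $\epsilon>0$ and rationals $\theta,\gamma\in(0,1]$. Under SSEH it is NP-hard to distinguish the following cases for an $r$-uniform hypergraph of total weight 1.

- *Yes:* some $S$ has $\delta/2\le\mu(S)\le\delta$ and $\mathrm{cut}(S)\le4\theta\epsilon\delta$.
- *No:* every $T$ has $\mathrm{cut}(T)\ge\theta\,\big(\Gamma(\mu(T),\epsilon)-\gamma\big)$.

*Proof of Theorem 2.* Use the notation of Section 2.4 for $(r,\delta)$. The total volume is $r$, so the Yes case gives a $(\phi,\delta)$-cluster whenever $\theta\epsilon\le r\phi/8$. Take $\gamma$ small enough and consider two choices of parameters, rounded to nearby rationals.

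First take $\theta=1$ and $\epsilon=\min\{r\phi/8,\ 1/(\ell\ln(4/\delta))\}$. Put $x=\sqrt{r\phi\ell L}$. In the No case, Lemma 4.1(1) gives $\phi(T)\gtrsim\min\{1,x\}/r$ whenever $\delta/4\le\mu(T)\le2\delta$.

Next take $\epsilon=\max_{\delta/4\le a\le2\delta}\epsilon^*(r,a)\asymp\epsilon^*$ and $\theta=\min\{1,r\phi/(8\epsilon)\}$. Lemma 4.1(2) gives
$$\phi(T)\gtrsim\theta N/r\asymp\min\{1,\ 1/(r\delta),\ \Lambda\phi\}.$$

The square-root term in (1) is $x/r$. If $x\le1$, the better of the two choices therefore gives $\Omega(\Psi)$. If $x>1$, then $x/r\le x^2/r=\phi\ell L\lesssim\Lambda\phi$, and the second choice suffices. ∎

*Proof of Lemma 4.1.* For part 1, note that $g_i>t$ exactly when $g_0>t/\rho-\sqrt\epsilon Z_i$. Since $\bar\Phi(\sqrt\ell)\gtrsim1/r$, with constant probability $Z_1\le0$ and $\max_{i\ge2}Z_i\ge\sqrt\ell$. The star is then cut whenever $t/\rho-\sqrt{\epsilon\ell}<g_0\le t/\rho$. This interval lies in $[0,\infty)$, and the density on it is at least
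$$\Phi'(t/\rho)=\Phi'(t)e^{-\epsilon t^2/2}\ge ta\,e^{-\epsilon L}\gtrsim a\sqrt L.$$

For part 2, suppose first that $ra\ge1$, so that $\epsilon\ge L/D$. When $0\le g_0\le1$, inequality (2) gives
$$\tfrac12\ge P\ge\bar\Phi(t/\sigma)\ge a^{1+1/\epsilon}\ge ae^{-D}=\frac1{er}.$$
Hence $\chi(P)\gtrsim1$ with constant probability.

Now suppose that $ra<1$. Then $\sigma^2\ge\ell/(\ell+D)=\ell/(L+1)$. Fact 2.2 gives $\sigma t\ge1/3$ and $\bar\Phi(\sigma t)\le\min\{1/2,e/r\}$. Write $g_0=\rho g_1+\sigma Z'$, with $Z'$ independent of $g_1$. Conditioned on $g_1>t$, with constant probability $g_1\le t+1/t$ and $Z'\le-3$. In that event
$$\frac{t-\rho g_0}\sigma\ge\sigma t-\frac{\rho^2}{\sigma t}+3\rho\ge\sigma t.$$
So $P\le\min\{1/2,e/r\}$, and with constant probability none of $g_2,\dots,g_r$ exceeds $t$. The $r$ events "only $g_i$ exceeds $t$" are disjoint, and each has probability $\gtrsim a$. ∎

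### 4.2 The reduction

We will use the following inequality, proved in Section 4.4. For standard Gaussians $g,g'$ with correlation $\rho\in(0,1)$, let
$$J(a,b)=\Pr\big(g\le\Phi^{-1}(a),\ g'\le\Phi^{-1}(b)\big).$$

**Lemma 4.3.** For all $\rho\in(0,1)$ and $\gamma'\in(0,1)$ there is $\omega>0$ such that the following holds for every $k$. Let $(A_i,C_i)$, $i\le k$, be independent pairs with
$$\|\mathbb E[\psi(A_i)\mid C_i]\|_2\le\rho\,\|\psi(A_i)\|_2\quad\text{whenever }\mathbb E\psi(A_i)=0.$$
Let $h(A)$ and $u(C)$ take values in $[0,1]$. Put $X_i=\mathbb E[h\mid A_{\le i}]-\mathbb E[h\mid A_{<i}]$. If $\sum_i\mathbb E|X_i|^3\le\omega$, then $\mathbb E[hu]\le J(\mathbb Eh,\mathbb Eu)+\gamma'$.

**Parameters.** Put
$$m=\lceil1+\epsilon\rceil,\qquad p=\frac\epsilon{1+\epsilon}\cdot\frac m{m-1}.$$
Then $p\le1$, $pm\le4\epsilon$ and $1-p+p/m=\rho^2$. Put $\beta=\min\{1/10,\theta\epsilon/(4r)\}$ and $Q=\lceil2r^2/\gamma\rceil$. Take $\omega$ from Lemma 4.3 with $\gamma'=\gamma/(4r)$. Choose $\eta\le\beta$ with $4\eta^{1/5}/\beta\le\omega$, and put $M=4/(\eta^{3/5}\beta\delta)$.

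Let $\delta_0\le1/M$ be given by SSEH, and let $G$ be an instance on $n$ vertices. We may assume that $\delta_0n$ is an integer. Put $k=\lfloor3\delta/(4\delta_0)\rfloor$ and $k'=\lceil\beta k\rceil$. Then
$$0.7\,\delta\le k\delta_0\le0.75\,\delta,\qquad k'\le2\beta k.$$

**Construction.** A vertex of $H$ is a multiset of $k+k'$ vertices of $G$, together with a label in $\{1,\dots,Q\}$. The weight of a hyperedge is its probability in the following experiment.

1. Draw a *center* $C=(C_1,\dots,C_k)$, whose rows $C_i$ are lists of independent uniform vertices of $G$. With probability $\theta$ the center is *noisy*: each row independently has length $m$ with probability $p$, and length 1 otherwise. With probability $1-\theta$ all rows have length 1.
2. Draw $r$ *leaves*, independently given $C$. To draw a leaf, choose a uniform entry $A_i$ of each row and move it by one step of $G$ to a vertex $B_i$. Append $k'$ uniform vertices $B_{k+1},\dots,B_{k+k'}$ and forget the order.
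3. Give the leaves $r$ distinct, uniformly random labels.

The hypergraph is $r$-uniform and can be built in polynomial time. Since $G$ is regular, $\mu$ is the law of the multiset of a uniform tuple with a uniform label.

**The Yes case.** Let $S$ consist of the vertices whose multiset meets $S_0$. Then $\mu(S)=1-(1-\delta_0)^{k+k'}\in[\delta/2,\delta]$. A hyperedge can be cut only if one of the following happens:

- a row of length $m$ meets $S_0$, with probability at most $\theta kpm\delta_0\le3\theta\epsilon\delta$;
- one of the $rk$ steps enters or leaves $S_0$, with probability at most $2rk\eta\delta_0$;
- one of the $rk'$ appended vertices lies in $S_0$, with probability at most $rk'\delta_0$.

The last two probabilities sum to at most $3r\beta\delta\le\theta\epsilon\delta$. Thus $\mathrm{cut}(S)\le4\theta\epsilon\delta$.

### 4.3 The No case

Fix $T$ and let $a=\mu(T)$. Let $f(B_1,\dots,B_{k+k'})$ be the fraction of labels with which the multiset belongs to $T$. This is a symmetric function with values in $[0,1]$ and mean $a$. Condition on the center being noisy, and put
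$$h(A)=\mathbb E[f\mid A],\qquad q(C)=\mathbb E[h(A)\mid C].$$
With independent labels, each leaf would lie in $T$ independently with probability $q(C)$. Independent labels collide with probability at most $r^2/Q$, so
$$\mathrm{cut}(T)\ge\theta\,\big(\mathbb E\chi(q)-\gamma/2\big).\tag{4}$$
The pairs $(A_i,C_i)$ are independent. The average of a mean-zero function $\psi$ over a row has second moment $(1-p+p/m)\|\psi\|_2^2=\rho^2\|\psi\|_2^2$. So the correlation hypothesis of Lemma 4.3 holds, and we check the remaining one.

**Claim 4.4.** The increments of $h$ satisfy $\sum_{i\le k}\mathbb E|X_i|^3\le\omega$.

*Proof.* For $i\le k$ and a prefix $b$ of length $i-1$, put
$$\psi_b(v)=\mathbb E[f\mid B_{<i}=b,\ B_i=v]-\mathbb E[f\mid B_{<i}=b].$$
Then $X_i=\mathbb E[(G\psi_{B_{<i}})(A_i)\mid A_{\le i}]$, and $A_i$ is uniform and independent of $B_{<i}$. By Jensen's inequality, $\mathbb E|X_i|^3\le\max_b\|G\psi_b\|_3^3$.

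Fix $\psi=\psi_b$, so that $|\psi|\le1$. The function $f(b,\cdot)$ is symmetric in more than $k'$ coordinates. Its projection on the mean-zero functions of any one coordinate is $\psi$, and these projections are orthogonal. Hence $\|\psi\|_2^2\le1/(\beta k)$.

Let $\kappa=\eta^{1/5}$, $R=\{|\psi|>\kappa\}$ and $W=\{G1_R>\kappa\}$. Two applications of Markov's inequality give
$$\pi(R\cup W)\le\frac2{\kappa^3\beta k}\le M\delta_0.$$
If $\pi(R\cup W)<\delta_0$, enlarge this set to measure $\delta_0\le1/k$. In either case we obtain $R'\supseteq R\cup W$ that obeys the same bound and to which the No condition applies. Therefore
$$\kappa\,\pi(W)\le\langle1_{R'},G1_{R'}\rangle\le\frac{2\eta}{\kappa^3\beta k},$$
that is, $\pi(W)\le2\kappa/(\beta k)$. Outside $W$ we have $|G\psi|\le\kappa+G1_R\le2\kappa$. Thus
$$\|G\psi\|_3^3\le2\kappa\|\psi\|_2^2+\pi(W)\le\frac{4\kappa}{\beta k}\le\frac\omega k.\qquad∎$$

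For $s\in[0,1]$, apply Lemma 4.3 to $u=1\{q>s\}$, and let $b=\mathbb Eu$. We get
$$\mathbb E(q-s)_+=\mathbb E[hu]-sb\le J(a,b)-sb+\gamma'\le\mathbb E(P-s)_++\gamma'.$$
The last step holds because $J(a,b)-sb$ is the integral of $P-s$ over the event $g_0>\bar\Phi^{-1}(b)$.

Now $\chi(x)=rx+\int_0^1\chi''(s)(x-s)_+\,ds$, where $\chi''\le0$ and $\int_0^1|\chi''|=2r$. Since $\mathbb Eq=\mathbb EP=a$,
$$\mathbb E\chi(q)\ge\mathbb E\chi(P)-2r\gamma'=\Gamma(a,\epsilon)-\gamma/2.$$
Together with (4), this proves Proposition 4.2. ∎

### 4.4 Proof of Lemma 4.3

We follow the induction of De, Mossel and Neeman [5]. As in Mossel's bounds [12], only one of the two functions is assumed to be regular.

Put $s=\Phi^{-1}(a)$ and $s'=\Phi^{-1}(b)$. Differentiating $J_a=\Phi\big((s'-\rho s)/\sqrt{1-\rho^2}\big)$ and using symmetry gives
$$J_{ab}>0,\qquad J_{aa}=-\rho J_{ab}\frac{\Phi'(s')}{\Phi'(s)},\qquad J_{bb}=-\rho J_{ab}\frac{\Phi'(s)}{\Phi'(s')}.$$
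So $J$ is concave and 1-Lipschitz in each variable, and $J(a,b)\ge ab$. Also $J_{aa}J_{bb}=\rho^2J_{ab}^2$, so for all real $x,y$,
$$\tfrac12J_{aa}x^2+\rho J_{ab}xy+\tfrac12J_{bb}y^2\le0.\tag{5}$$

Let $\zeta=\gamma'/8$. Replacing $h$ by $\zeta+(1-2\zeta)h$, and likewise $u$, changes each side of the desired inequality by at most $2\zeta$. We may therefore assume that both take values in $[\zeta,1-\zeta]$ and aim for error $\gamma'/2$. On this range the derivatives of $J$ up to order three are bounded. The constants below depend only on $\rho$ and $\gamma'$.

Reveal the pairs one at a time. Before step $i$, let $a,b$ be the conditional means of $h,u$, and let $X=X_i$ and $Y=Y_i$ be their increments. Given the past, $X$ is a mean-zero function of $A_i$ and $Y$ is a mean-zero function of $C_i$. For $\kappa\in(0,1)$, put $Y'=Y\,1\{|Y|\le\kappa\}$. With derivatives taken at $(a,b)$,
$$\begin{aligned}
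J(a+X,b+Y)-J(a,b+Y)&=J_aX+J_{ab}XY+\tfrac12J_{aa}X^2+O(|X|^3+X^2|Y|+|X|Y^2),\\
J(a,b+Y)-J(a,b)&\le J_bY+\tfrac12J_{bb}Y'^2+O(\kappa Y^2).
\end{aligned}$$
The second line uses Taylor's theorem if $|Y|\le\kappa$ and concavity otherwise. Also $|XY-XY'|\le|X|Y^2/\kappa$.

Take conditional expectations. The linear terms vanish. Since $\mathbb E[XY']\le\rho\|X\|_2\|Y'\|_2$, the quadratic terms contribute at most 0 by (5).

We have $\sum_i\mathbb E|Y_i|^3\le\sum_i\mathbb EY_i^2\le1$. For $\omega<1$, Hölder's inequality bounds the sum of all errors by $O(\kappa+\omega^{1/3}/\kappa)$. Taking $\kappa=\omega^{1/6}$ gives
$$\mathbb E[hu]\le\mathbb EJ(h,u)\le J(\mathbb Eh,\mathbb Eu)+O(\omega^{1/6}),$$
which suffices for small $\omega$. ∎

## 5 Discussion of the results

### 5.1 Difference with the graph guarantee

For $\phi\le\delta^2\ln(1/\delta)$, Theorem 1 gives the graph guarantee $O(\sqrt{\phi\ln(1/\delta)})$ in every hypergraph. In this range the cancellation predicted in [8] is achieved.

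For larger $\phi$ it can fail. If $\phi\le\delta$, taking $r=\lceil1/\phi\rceil$ in (1) gives
$$\Psi^*(\phi,\delta)\gtrsim\frac\phi\delta\min\Big\{1,\frac{1+\ln(\delta/\phi)}{\ln(1/\delta)}\Big\}.$$
Together with $r=2$, this shows that $\Psi^*$ has order $\sqrt{\phi\ln(1/\delta)}+\phi/\delta$ whenever $\phi\le\delta^{1+b}$ for a fixed $b>0$.

At $r=\lceil1/\delta\rceil$ and $\phi=\delta\ln(1/\delta)$ we have $\Psi\asymp1$. Under SSEH, no efficient algorithm then gets below an absolute constant, while graphs allow $O(\sqrt\delta\,\ln(1/\delta))$.

This is the exact threshold. Write $\phi=x\,\delta\ln(1/\delta)$ with $x\le1$. The same size $r$ gives $\Psi^*\gtrsim x$. Conversely, sizes $r\ge1/(x\delta)$ give $\Psi\le x$, and smaller sizes give $\Lambda\phi\lesssim x\ln(e/x)$ by Fact 2.1. So $\Psi^*\to0$ exactly when $x\to0$.

### 5.2 Other formulations

In [9] there is no seed and no lower bound on the size, and the output may have measure $(1+\zeta)\delta$, where $0<\zeta\le1$. The rounding covers this version too. Replace the last line of (3) by $\sum_v\mu(v)y_v=\mu(S)$, trying every cardinality of $S$. Take $\alpha=\zeta\delta/2$ and discard $T$ when $\mu(T)>(1+\zeta)\delta$. Lemma 3.2 then holds with $\zeta/4$ in place of $2/7$, and $\mathbb E\,\mathrm{cut}(T')\le O_\zeta(B)\,\mathbb E\,\mu(T')$.

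We also obtain a bound for small-set vertex expansion. Let $\partial S$ be the set of vertices outside $S$ with a neighbor in $S$.

**Corollary 3.** Let a graph with $n$ vertices and maximum degree $d\ge1$ have a set $S$ with $\delta n/2\le|S|\le\delta n$ and $|\partial S|\le\phi|S|$. Put
$$B=\sqrt{\phi\ln(d+1)\ln(1/\delta)}+\Lambda(d+1,\delta)\,\phi.$$
If $B$ is below a small absolute constant, one can find in expected polynomial time a set $T$ with $\delta n/8\le|T|\le2\delta n$ and $|\partial T|\lesssim B|T|$.

*Proof.* Form a hypergraph on the vertices and edges of the graph, with $\mu$ uniform on the original vertices. For each non-isolated $v$, add a hyperedge $e_v$ of weight $1/n$, consisting of $v$ and its incident edges. The load is $\ln(d+1)$. The set $S$ together with its incident edges cuts exactly the $e_v$ with $v\in\partial S$.

Choose a seed for which (3) has value at most $\phi\delta$, and let $U$ be the set produced in the proof of Proposition 3.1. Let $W$ be the set of $v$ for which $U$ cuts $e_v$, so $|W|\lesssim B\mu(U)n$. Let $T$ consist of the original vertices in $U\setminus W$. Then $\partial T\subseteq W$, and $|T|\ge\mu(U)n/2$ for small $B$. ∎

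This reaches the square-root term of [7] in polynomial time instead of $n^{\mathrm{poly}(1/\delta)}$. It also lowers the coefficient $\tilde O(d\log^2(1/\delta))$ of their linear term to $\Lambda(d+1,\delta)$.

## 6 Conclusion and further work

Under SSEH, the best conductance that can be found efficiently at a prescribed volume is $\Theta(\Psi)$ for uniform hypergraphs and $\Theta(\Psi^*)$ for arbitrary ones. The algorithmic half of this statement is unconditional.

The output is local, in that it contains the seed and has the volume of the cluster up to a constant. The computation reads the whole hypergraph, and we make no claim about the leaking conjecture for the particular diffusion of [8]. Natural next questions are whether the same guarantee can be reached in nearly linear time, and what replaces (1) for directed hyperedges.
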